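# The Cost of Rebuilding Excitatory Nervous Nets from Excitatory Elements

Claude

*Autonomous unpublished manuscript*

A nervous net can be rebuilt from elements with two inputs, without slowing its input, if its output may lag by a fixed time. Without circles the cost in neurons is polynomial. We show that with circles it can be $2^{N^{\Omega(1)}}$, provided the rebuilt net uses no inhibition. For every $k\ge2$ there are nets of $N$ neurons, each a conjunction or disjunction of at most $k+1$ others, whose excitatory equivalents with at most $k$ inputs per neuron all have $2^{N^{\Omega(1)}}$ neurons, whatever the lag. We also determine exactly the fastest rate at which excitatory nets of moderate size, with arbitrary weights and fan-in, can perform a certain task. This rests on a separation of depth $d$ from depth $d-1$ for monotone threshold circuits that remains valid at very large depths. Extending the result on fan-in to rebuilt nets with one inhibitory synapse would separate P from nonuniform NC¹.

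**1. Introduction.** McCulloch and Pitts (1943) call two nets equivalent in the extended sense when they respond alike apart from a fixed lag. Their Theorem 2 reduces nets without circles to four fundamental elements: delay, disjunction, conjunction and conjoined negation. None has more than two inputs, and the first three are excitatory. The reduction is cheap, since one can unroll the net, replace each neuron by a small circuit and equalize the delays. An excitatory net without circles needs only polynomially many excitatory elements, because monotone threshold functions have monotone circuits of polynomial size (Beimel and Weinreb, 2006).

Circles defeat this substitution. When a neuron on a circle is replaced by a subnet, the circle lengthens. The loss recurs on every passage, and no fixed lag makes it up. The reduction nevertheless remains possible (Arden, 1961). One computes in advance the effect of a long stretch of input on every possible state, and leaves to the circle only the choice among the results. This device is now called look-ahead (Lin and Messerschmitt, 1991). Like the solution that McCulloch and Pitts give for nets with circles, it enumerates exponentially many states.

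We ask whether some such expense is unavoidable, and prove that it is for excitatory nets, the class whose behaviors were studied by Ameloot and Van den Bussche (2015). It arises even in passing from three inputs per neuron to two.

The proof needs a lower bound on the depth of monotone circuits with two unusual features. It must have nearly the right leading constant, since three inputs save only a constant factor of depth over two. It must also hold for computations longer than the lag, and the lag may be as large as the rebuilt net.

The closest earlier results are of two kinds. Yao (1989) and Håstad and Goldmann (1991) proved depth hierarchies for monotone threshold circuits. The latter separate depth $d$ from $d-1$ by a size bound $\exp(M^{\Omega(1/d)})$ in $M$ variables, which says nothing once $d$ reaches $\log M$. The lifting method of Raz and McKenzie (1999) reaches much greater depths (de Rezende, Nordström and Vinyals, 2016), and recently depths exceeding the number of variables (Göös et al., 2024; de Rezende et al., 2024). As far as we know, these trade-offs all leave at least a constant factor between the depth attained and the depth excluded. Theorem 2 below leaves no gap, and the gap in Theorem 1 can be made a factor arbitrarily close to one.

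Several tools come from that literature. Our function is a lifted form of the problem of finding the end of a path, and a relative of the generation function of Raz and McKenzie. Passing to a well-spread subfamily follows Göös et al. (2016). Discarding exceptional inputs in advance follows Garg et al. (2020), and the use of the spread lemma follows Lovett et al. (2022). Averaging over the inputs of a threshold gate is the method of Yao and of Håstad and Goldmann. What we add is an accounting that loses no depth, and its application to nets of unrestricted lag.

**2. The Theory: Nets Without Circles.** We use the following conventions.

1. Time is discrete, and at each time a neuron fires or is silent. The *afferents* are driven from outside.
2. Any other neuron fires at time $\tau+1$ exactly when a weighted sum of the firings at time $\tau$ reaches its threshold, which is positive.
3. A net is *excitatory* if all weights are nonnegative. Their magnitudes are unrestricted.
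4. The *fan-in* of a neuron is the number of neurons acting on it. Fan-out is unrestricted. The *size* of a net is its number of neurons, afferents included.

In this section a *circuit* is a net without circles whose afferents are held at the values of variables or constants. Each neuron $g$ then computes a Boolean function. Its *depth* is the length of the longest path to it, and the depth of the circuit is that of its output neuron.

We need the following form of the spread lemma, which originates with Alweiss et al. (2021). It follows from the main theorem of Frankston et al. (2021), and also from that of Park and Pham (2024).

SPREAD LEMMA. *There is an absolute integer constant $K\ge1$ with the following property. Let $U$ be a random subset of a set of $\ell\ge2$ elements, with $\Pr(E\subseteq U)\le\lambda^{|E|}$ for every set $E$. Let $W$ contain each element independently with probability $p\ge K\lambda\log_2\ell$. Then with probability at least $1/2$, $W$ includes a set in the support of $U$.*

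Throughout, $n$ exceeds a suitable absolute constant, and $m$ is an integer. We put and assume

$$\Lambda=2^{n/20},\qquad \kappa=40Kn^6,\qquad 200\kappa\le m\le\Lambda,\qquad r_k=\Big\lfloor\log_k\frac{m}{2\kappa}\Big\rfloor . \tag{1}$$

Let $V=\{1,\dots,n\}\times\{1,\dots,m\}$. The first coordinate of an element is its *color*, and $V_c$ is the set of elements of color $c$. For $1\le t\le T$ and $\alpha,\beta\in V$ take a variable $u_t(\alpha,\beta)$. Put $s_0(\alpha)=1$ and

$$s_t(\alpha)=\bigwedge_{c=1}^n\ \bigvee_{\beta\in V_c}\big(u_t(\alpha,\beta)\wedge s_{t-1}(\beta)\big),\qquad G_T=\bigvee_{\alpha\in V_1}s_T(\alpha). \tag{2}$$

Thus an element is active when it is joined to an active element of every color in the layer below. Consecutive conjunctions in (2) can be merged, and $s_0$ drops out. So $s_T(\alpha)$ and $G_T$ have circuits of conjunctions and disjunctions of size $O(Tn^2m^2)$ and of depths $2T$ and $2T+1$ respectively.

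A *site* is a pair $(t,\alpha)$ with $0\le t\le T$. The *block* $(t,c)$ consists of the $m$ sites $(t,\alpha)$ with $\alpha\in V_c$. We test circuits on two kinds of input.

A *selection* $x$ is a set containing one site from each block. It stands for the input in which $u_t(\alpha,\beta)=1$ exactly when $(t,\alpha)$ and $(t-1,\beta)$ both belong to $x$. By induction on $t$ every site of $x$ is active, so $G_T(x)=1$.

A *labelling* $y$ gives each site a label in $\{0,1,\dots,n\}$. Labels in layer $0$ must be zero, and labels in the block $(T,1)$ must be nonzero. It stands for the input in which

$$u_t(\alpha,\beta)=0\iff y(t,\alpha)\text{ is the color of }\beta\text{ and }y(t-1,\beta)=0 .$$

By induction on $t$, a site with label $c\ne0$ is inactive, since the sites of color $c$ below to which it is joined all have nonzero labels. So $G_T(y)=0$.

Let $A$ and $B$ be the sets of selections and labellings, each with its uniform probability measure. A *$\mu$-family over $F$*, where $F$ is a set of at most $n/10$ sites, is a nonempty $X\subseteq A$ with two properties:

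- every member of $X$ includes $F$;
- each set $E$ of sites disjoint from $F$ is included in at most a fraction $\mu^{-|E|}$ of the members.

A subset comprising at least a fraction $1/j$ of a $\mu$-family is a $(\mu/j)$-family over the same $F$.

Until the end of the proof of Theorem 2, fix $1\le T\le\Lambda$ and a circuit of size at most $\Lambda$ computing $G_T$. The number of sites, $\ell=(T+1)nm$, satisfies $1+\ell(n+1)\le2^n$.

LEMMA 1. *There are a set $A^*\subseteq A$ of measure at least $1/2$ and a nonempty set $B^*\subseteq B$ such that the following hold for every neuron $g$.*

*(a) If $x\in A^*$ and $g(x)=1$, then for some $F\subseteq x$ there is an $(m/2)$-family over $F$, contained in $A^*$, on which $g=1$.*

*(b) For any prescription of labels on at most $n/10$ sites, the set of $y\in B^*$ that obey it and have $g(y)=0$ is empty or has measure greater than $2^{-n^2}$.*

We first show that any $Z\subseteq A$ of measure at least $1/(2\Lambda)$ contains an $(m/2)$-family. Write $Z_F$ for the set of members of $Z$ that include $F$. Choose $F$ maximal under inclusion subject to $|Z_F|\ge(2/m)^{|F|}|Z|$; the empty set satisfies this condition. By maximality, $|Z_{F\cup E}|\le(2/m)^{|E|}|Z_F|$ for every $E$ disjoint from $F$. The measure of $Z_F$ is at most $m^{-|F|}$, so $2^{|F|}\le2\Lambda$ and $|F|\le n/10$. Hence $Z_F$ is an $(m/2)$-family over $F$.

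Now start from $A$. As long as some surviving $x$ violates (a) for some $g$, relative to the surviving set, delete $x$ and charge it to $g$. The selections charged to one neuron cannot contain an $(m/2)$-family. For if they did, the whole family would have been present when its first member was deleted, and that member would not have violated (a). So each neuron is charged measure less than $1/(2\Lambda)$, and at least half of $A$ survives.

For (b), start from $B$. As long as one of the sets described, formed among the survivors, is nonempty and has measure at most $2^{-n^2}$, delete it. Each pair of a neuron and a prescription is used at most once. There are at most $\Lambda(1+\ell(n+1))^{n/10}<2^{n^2}$ such pairs, so some labelling survives. ∎

Say that $g$ *admits $z$ on $E$* if some $y\in B^*$ with $g(y)=0$ agrees with the assignment $z$ on the set of sites $E$. Put $q=10n$.

LEMMA 2. *Let $X$ be a $\kappa$-family over $F$. Let $z_1,\dots,z_j\in B$, with $j\le n$, each be admitted by $g$ on $F$. Then for more than half of the tuples $(x^1,\dots,x^q)\in X^q$, $g$ admits every $z_i$ on $x^1\cup\dots\cup x^q$.*

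Otherwise one index $i$ fails for at least a fraction $1/(2n)$ of the tuples. Choose uniformly a tuple for which $i$ fails, and let $U=(x^1\cup\dots\cup x^q)\setminus F$.

Let $E$ be nonempty and disjoint from $F$. There are $q^{|E|}$ ways to assign its sites to the $q$ coordinates. In an unconditioned tuple, the probability that every site lies in its assigned coordinate is at most $\kappa^{-|E|}$. Therefore

$$\Pr(E\subseteq U)\le2n\,(q/\kappa)^{|E|}\le\lambda^{|E|},\qquad \lambda=\frac{2nq}{\kappa}=\frac1{2Kn^4}.$$

The bound $\lambda^{|E|}$ is trivial for all other $E$. Since $\log_2\ell\le n$, the spread lemma applies with $p=1/(2n^3)$.

Take $y$ uniformly from $B$, and let $W$ be the set of sites where $y$ agrees with $z_i$. Sites belong to $W$ independently, each with probability at least $1/(n+1)\ge n^2p$. So $W$ can be coupled to include $n^2$ independent random sets of density $p$. With probability at least $1-2^{-n^2}$ it therefore includes a set in the support of $U$.

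By Lemma 1(b), the $y\in B^*$ that have $g(y)=0$ and agree with $z_i$ on $F$ have measure greater than $2^{-n^2}$. One of them must also agree with $z_i$ on a set in the support of $U$. It then agrees with $z_i$ on the whole union of a failing tuple, which is a contradiction. ∎

A *route of height $t$*, for $0\le t\le T$, is a sequence of colors $R=(c_T,c_{T-1},\dots,c_t)$ with $c_T=1$. Its *head* is the block $(t,c_t)$. Let $z_R$ give the label $c_{i-1}$ to every site of the block $(i,c_i)$ for $t<i\le T$, and the label zero to all other sites. If $t\ge1$, let $Rc$ be the route extended by $c_{t-1}=c$. Then $z_{Rc}\in B$, and $z_{Rc}$ differs from $z_R$ only on the head of $R$.

A *$\mu$-position at $g$* is a triple $(X,F,R)$ such that:

- $X\subseteq A^*$ is a $\mu$-family over $F$ on which $g=1$;
- $F$ is disjoint from the head of $R$;
- $g$ admits $z_R$ on $F$.

Its height is that of $R$. A *fork of height $t\ge1$ at $g$* is a triple $(X,F,R)$, with $R$ of height $t$, such that $(X,F,Rc)$ is an $(m/2)$-position at $g$ for at least $n/2$ colors $c$.

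The output neuron has the $(m/2)$-position $(A^*,\varnothing,(1))$ of height $T$. We shall carry positions backward through the circuit, losing height as slowly as possible.

LEMMA 3. *(a) A neuron with a $\mu$-position, $\mu>1$, is not an afferent.*

*(b) Let $x\in A^*$ and $g(x)=1$, and let $R$ have positive height. Suppose $g$ admits $z_{Rc}$ on $x$ for every color $c$ in a set $C$. Then there are $X',F'$ such that $(X',F',Rc)$ is an $(m/2)$-position at $g$ for all but at most $n/10$ of the $c\in C$.*

*(c) A neuron with a $\kappa$-position of height $t\ge1$ has a fork of height $t$.*

For (a), the neuron takes both values and so is not a constant. Suppose it is the variable $u_i(\alpha,\beta)$. Every member of $X$ contains $(i,\alpha)$ and $(i-1,\beta)$, and since $\mu>1$ both sites lie in $F$. As the neuron admits $z_R$ on $F$, the label $z_R(i,\alpha)$ is the color of $\beta$, and $z_R(i-1,\beta)=0$. The first fact puts $(i-1,\beta)$ in a block of the route. The second makes that block the head, which $F$ does not meet. This is a contradiction.

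For (b), take $F'\subseteq x$ and the family $X'$ from Lemma 1(a). The only remaining requirement is that $F'$ miss the head of $Rc$. Different colors give different heads, so at most $|F'|\le n/10$ colors fail.

For (c), let $(X,F,R)$ be the position. Every $z_{Rc}$ agrees with $z_R$ on $F$. By Lemma 2 there is an $x\in X$ on which $g$ admits all $n$ of them. Now apply (b). ∎

THEOREM 1. *Assume (1), and let $k\ge2$ and $1\le T\le\Lambda$. An excitatory circuit for $G_T$ of size at most $\Lambda$ and fan-in at most $k$ has depth at least $r_kT+1$. This remains true if each neuron may compute any monotone function of its inputs.*

Let $(X,F,R)$ be a $\mu$-position at $g$ with $\mu>1$, and let $y$ witness that $g$ admits $z_R$ on $F$. By Lemma 3(a), $g$ is not an afferent. For each $x\in X$ we have $g(x)=1$ and $g(y)=0$, so by monotonicity some input $h$ of $g$ has $h(x)=1$ and $h(y)=0$. One input serves for at least a fraction $1/k$ of $X$. That input has a $(\mu/k)$-position of the same height.

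From an $(m/2)$-position we can thus go back $r_k$ synapses and still have a $\kappa$-position. If its height is positive, Lemma 3(c) gives a fork, and hence an $(m/2)$-position of height one less, at the same neuron. Do this $T$ times, starting at the output. We traverse $r_kT$ synapses and end at a neuron that is not an afferent. ∎

With unrestricted fan-in, the choice of one input among $k$ must be replaced by an averaging argument.

LEMMA 4. *Let $g$ be a threshold neuron with nonnegative weights, equal to $1$ on a $\kappa$-family $X$ over $F$. Let $R$ have positive height, and let $g$ admit $z_{Rc}$ on $F$ for every $c$ in a nonempty set $C$. Then some input $h$ of $g$ satisfies one of the following.*

*(i) $h=1$ on at least a tenth of $X$, and $h$ admits $z_{Rc}$ on $F$ for some $c\in C$.*

*(ii) There is an $x\in X$ with $h(x)=1$ on which $h$ admits $z_{Rc}$ for at least four fifths of the $c\in C$.*

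Call a neuron *rare* if it equals $1$ on less than a tenth of $X$. By Hoeffding's inequality, a given rare neuron equals $1$ on more than a fifth of the coordinates of a random tuple in $X^q$ with probability at most $e^{-q/50}=e^{-n/5}$. Since $\Lambda e^{-n/5}<1/2$, Lemma 2 provides a tuple $(x^1,\dots,x^q)$ for which this happens to no rare neuron, together with labellings $y_c\in B^*$ for $c\in C$. Each $y_c$ has $g(y_c)=0$ and agrees with $z_{Rc}$ on every $x^a$.

The excitation of $g$ reaches the threshold on each $x^a$ and falls short of it on each $y_c$. The weights are nonnegative, so some input $h$ has

$$\frac1q\sum_{a}h(x^a)>\frac1{|C|}\sum_{c\in C}h(y_c).$$

In particular $h(x^a)=1$ for some $a$, and $h(y_c)=0$ for some $c$. If $h$ is not rare, (i) follows. If $h$ is rare, the left side is at most $1/5$, and (ii) follows with $x=x^a$. ∎

THEOREM 2. *Assume (1), and let $1\le T\le\Lambda$. An excitatory circuit for $G_T$ of size at most $\Lambda$, with arbitrary weights and fan-in, has depth at least $2T+1$.*

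We prove two assertions together by induction on $t$.

- $(\mathrm P_t)$, for $t\ge0$: a neuron with a $10\kappa$-position of height $t$ has depth at least $2t+1$.
- $(\mathrm F_t)$, for $t\ge1$: a neuron with a fork of height $t$ has depth at least $2t$.

By Lemma 3(a) no such neuron is an afferent. This proves $(\mathrm P_0)$ and allows us to apply Lemma 4.

Assume $(\mathrm P_{t-1})$, and let $(X,F,R)$ be a fork of height $t$ at $g$. Apply Lemma 4 with $C$ the set of colors of the fork. In case (i), restrict $X$ to the members on which $h=1$. Since $m/20\ge10\kappa$, this gives a $10\kappa$-position at $h$ with route $Rc$. In case (ii), at least $2n/5$ colors are available, so Lemma 3(b) gives an $(m/2)$-position at $h$ with some route $Rc$. Either way $h$ has depth at least $2t-1$. This proves $(\mathrm F_t)$.

Assume $(\mathrm F_t)$, and let $(X,F,R)$ be a $10\kappa$-position of height $t$ at $g$. Every $z_{Rc}$ agrees with $z_R$ on $F$, so Lemma 4 applies with all $n$ colors. In case (i), restricting $X$ gives a $\kappa$-position at $h$ with route $R$, and Lemma 3(c) gives a fork of height $t$ at $h$. In case (ii), Lemma 3(b) gives such a fork directly, since $4n/5-n/10\ge n/2$. Either way $h$ has depth at least $2t$. This proves $(\mathrm P_t)$.

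The theorem is $(\mathrm P_T)$ applied to the output. ∎

THEOREM 3. *For all large $n$ and every $d$ with $2\le d\le2^{n/20}$, there is an explicit function with a circuit of conjunctions and disjunctions of depth $d$ and size $O(dn^{14})$, for which every excitatory circuit of depth at most $d-1$ has size at least $2^{n/30}$.*

Take $m=200\kappa$, so that $n^2m^2=O(n^{14})$. For $d=2T+1$ use $G_T$. For $d=2T$ use $s_T(\alpha)$. The functions $s_T(\alpha)$ differ only by a renaming of variables. A circuit of size $S$ and depth at most $2T-1$ for one of them thus gives a circuit of size at most $mS+1$ and depth at most $2T$ for $G_T$. By Theorem 2, $mS+1>\Lambda$. ∎

**3. The Theory: Nets with Circles.** A net now has one designated output neuron and receives fresh input at every time. It starts silent unless another initial state is specified. A net $\mathcal M$ is *equivalent* to a net $\mathcal N$ with the same afferents if there is an integer $L\ge0$ such that, for every input history and every $\tau\ge0$, the output of $\mathcal M$ at time $\tau+L$ is that of $\mathcal N$ at time $\tau$. This is the extended sense of McCulloch and Pitts.

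We turn (2) into an unending task. There are afferents $u(\alpha,\beta)$ for $\alpha,\beta\in V$, and one further afferent $b$. In round $t=1,2,\dots$ they carry the values $u_t(\alpha,\beta)$ and $b_t$. Starting now from $s_0=0$, put

$$s_t(\alpha)=\bigwedge_{c=1}^n\Big(b_t\vee\bigvee_{\beta\in V_c}\big(u_t(\alpha,\beta)\wedge s_{t-1}(\beta)\big)\Big),\qquad\omega_t=\bigvee_{\alpha\in V_1}s_t(\alpha). \tag{3}$$

Let $\rho\ge1$ be real. Present round $t$ at time $\lceil\rho t\rceil$, and leave the afferents silent at other times. A net *performs the task at pace $\rho$* if there is an integer $L\ge0$ such that its output at time $\lceil\rho t\rceil+L$ is always $\omega_t$. Any net equivalent to it performs the task at the same pace.

THEOREM 4. *Assume (1), and let $k\ge2$ and $0<\varepsilon\le1$.*

*(a) A net of $O(n^2m^2)$ conjunctions and disjunctions performs the task at pace $2$. Another, of fan-in at most $k$, performs it at pace $1+\lceil\log_k(m+1)\rceil+\lceil\log_kn\rceil$.*

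*(b) An excitatory net performing it at pace at most $2-\varepsilon$ has at least $\varepsilon2^{n/50}$ neurons. So does an excitatory net of fan-in at most $k$ performing it at pace at most $r_k-\varepsilon$. Both bounds hold for every lag and every initial state.*

For (a), let $b'$ be $b$ delayed by one step. Take neurons $e(\alpha,\beta)$ and $o(\alpha,c)$ with the laws

$$e(\alpha,\beta)\leftarrow u(\alpha,\beta)\wedge\bigwedge_co(\beta,c),\qquad o(\alpha,c)\leftarrow b'\vee\bigvee_{\beta\in V_c}e(\alpha,\beta).$$

By induction, $o(\alpha,c)$ holds the $c$-th factor of $s_t(\alpha)$ at time $2t+2$. Two more layers yield $\omega_t$.

For fan-in $k$, compute one round of (3) by a layer of two-input conjunctions, followed by $k$-ary trees for the disjunctions and then for the outer conjunctions. Insert delays so that all paths have the stated length, and feed the outputs back as the arguments $s_{t-1}$. One more tree yields $\omega_t$.

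For (b), let the net have size $S$, pace $\rho$ and lag $L$. Write $\rho^*$ for $2$ or $r_k$ as the case may be, so that $\rho+\varepsilon\le\rho^*\le n$.

We first show that $L<\rho S$. If all $u_t$ vanish, then $\omega_t=b_t$. Present arbitrary bits $b_1,\dots,b_{S+1}$ and silence thereafter. If $L\ge\rho S$, then $\lceil\rho\rceil+L\ge\lceil\rho(S+1)\rceil$, so no answer is due before the last of these bits is presented. The state of the $S$ neurons at that time would then determine $S+1$ arbitrary bits, which is impossible.

Now put $T=\lfloor\rho(S+1)/\varepsilon\rfloor+1$. Let $b_1=1$, let $u_2,\dots,u_{T+1}$ be variables, and let all other inputs be zero. Then $\omega_{T+1}$ is the function $G_T$ of these variables. It appears at time

$$H=\lceil\rho(T+1)\rceil+L<\rho T+\rho(S+1)+1<\rho^*T+1 .$$

Make one copy of each neuron for each time $0,\dots,H$, treating the initial state as constants. This is an excitatory circuit for $G_T$ of depth at most $H$ and size at most $S(H+1)$, with no increase of fan-in. Since $T\le H$, Theorem 2 or Theorem 1 forces $S(H+1)>\Lambda$.

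Finally $T\le3nS/\varepsilon$, so $H+1\le7n^2S/\varepsilon$. Hence $S^2>\varepsilon\Lambda/(7n^2)$, and $S\ge\varepsilon2^{n/50}$ for large $n$. ∎

THEOREM 5. *For each $k\ge2$ there is a $\gamma>0$ with the following property. For all large $N$ there is a net of at most $N$ neurons, each an afferent or a conjunction or disjunction of at most $k+1$ neurons, such that every equivalent excitatory net of fan-in at most $k$ has $2^{\Omega(N^\gamma)}$ neurons, whatever its lag and initial state. For $k=2$ one may take $\gamma=1/38$. If the given net may have unrestricted fan-in, one may take $\gamma=1/14$ for every fixed $k$.*

Choose an integer $J$ with

$$\frac{J+1}{\log(k+1)}<\frac{J-6}{\log k},$$

and put $m=n^J$. Theorem 4(a), with fan-in $k+1$, gives a net of size $O(n^{2J+2})$ and pace $(J+1)\log_{k+1}n+O(1)$. On the other hand $r_k=(J-6)\log_kn-O(1)$. For large $n$ the pace is therefore at most $r_k-1$. By Theorem 4(b), every equivalent excitatory net of fan-in at most $k$ has at least $2^{n/50}$ neurons.

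Taking $n$ as large as the size $N$ allows gives $\gamma=1/(2J+2)$. For $k=2$ the value $J=18$ serves, because $2^{19}<3^{12}$.

For the last assertion take $m=200k^3\kappa$, so that $r_k\ge3$. The net of pace $2$ then has size $O(n^{14})$, and Theorem 4(b) applies as before. ∎

The remaining two theorems show how much room there is for improvement. The first is Arden's look-ahead, which we include to check that it needs no inhibition.

THEOREM 6. *Every excitatory net of size $N$ is equivalent to a net of $2^{O(N)}$ delays, two-input conjunctions and two-input disjunctions.*

Let $v(\tau)$ be the state of the afferents and $a(\tau)$ that of the other neurons, both taken as zero at negative times. Put $Q=2N$. For a set $\sigma$ of non-afferent neurons, let $f_{\sigma,i}$ give the state of neuron $i$ after $Q$ steps, as a function of the intervening inputs, when exactly $\sigma$ fires at the start. By monotonicity,

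$$a_i(\tau+Q)=\bigvee_\sigma\Big(f_{\sigma,i}\big(v(\tau),\dots,v(\tau+Q-1)\big)\wedge\bigwedge_{j\in\sigma}a_j(\tau)\Big). \tag{4}$$

Omit the terms with $f_{\sigma,i}\equiv0$ and the factors with $f_{\sigma,i}\equiv1$. No term becomes constant, since $f_{\varnothing,i}$ vanishes on silent input. An empty disjunction is realized by a silent delay element acting on itself.

Each remaining $f_{\sigma,i}$ has a monotone circuit of fan-in two and size $2^{O(N)}$, obtained by unrolling $Q$ steps and writing each neuron in disjunctive normal form. With delays inserted, these circuits deliver the values required in (4) at time $\tau+L$, for one fixed $L$ and all $\tau$. The rest of (4) has depth at most $\lceil\log_2(N+1)\rceil+N\le Q$. Pad its paths to length exactly $Q$, and feed its outputs back as the arguments $a_j$. By induction, output $i$ at time $\tau+L$ is $a_i(\tau)$. ∎

The next proof uses the theorem of Fischer (1975) that the complements of $M$ bits can all be computed by a circuit of polynomial size with two-input conjunctions and disjunctions and $\lceil\log_2(M+1)\rceil$ negations. The idea of making one inverter suffice by means of feedback is due to Huffman (1971).

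THEOREM 7. *Suppose that every language in P has Boolean circuits of fan-in two, polynomial size and logarithmic depth. Then every net of size $N$, with or without inhibition, is equivalent to a net of $N^{O(1)}$ fundamental elements, started in a suitable state, that has only one inhibitory synapse.*

We may suppose $N$ large, and the weights to be integers of $O(N\log N)$ bits (Muroga, 1971). The state after $N$ steps is computable in polynomial time from the weights, the present state and the intervening inputs. By hypothesis it has circuits of depth $O(\log N)\le N$.

By De Morgan's laws, the new state and its complement can then be computed in depth at most $N$, without negation, from the old state, the inputs and their complements. Pad the paths to length $N$ and close the circles as in Theorem 6. The constant $1$ is supplied by an initially active delay element acting on itself. It remains to produce the complements of the afferents, with a fixed lag, by one inhibitory synapse.

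Divide time into windows of $N$ steps, marked by a single impulse travelling round a circle of $N$ delays. A window contains at most $N^2$ input bits. Collect them by delay lines and pass them through Fischer's circuit, which has at most $N$ negations. Arrange this circuit in levels, with enough delays that the negations act at times pairwise incongruent modulo $N$.

The negations can now share one element of conjoined negation whose excitatory input is the constant $1$. Conjoin the argument of each negation with the appropriate phase of the clock. Lead these conjunctions through a tree of disjunctions to the inhibitory synapse, and send the result to all places where a negation was used. The fixed delay of this detour is allowed for in the levelling. By induction on the level, every value belonging to a window is correct. The same clock reads the complements out, one input vector per step.

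For the initial state, run this complementing part on silent input until its outputs are correct. Give the remaining neurons the values they hold when the original net and its input are silent. ∎

**4. Consequences.** Equivalence in the extended sense hides a cost that depends on the presence of circles. An excitatory net without circles can be reduced to excitatory fundamental elements at polynomial expense. With circles, Theorem 5 shows that one must in general slow the input, introduce inhibition, or accept $2^{N^{\Omega(1)}}$ neurons. No larger bound on fan-in avoids this choice, since the same holds between each $k$ and $k+1$.

If the input is slowed, direct substitution is close to the best possible method for our task. Take $m=n^J$ with $J\ge7$ fixed, and consider excitatory nets of fan-in at most $k$ with fewer than $2^{n/50}$ neurons. Their best pace lies between $(J-6)\log_kn-O(1)$ and $(J+1)\log_kn+O(1)$, and the upper value is attained by replacing each neuron with a tree. With unrestricted fan-in and polynomial size, pace $2$ is attained by conjunctions and disjunctions alone. For large $n$, no choice of nonnegative weights improves it by any fixed amount.

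Two things are not proved here. The worst-case cost for excitatory nets lies between $2^{\Omega(N^{1/14})}$ and $2^{O(N)}$, and we have not determined the exponent. The lower bounds also do not apply when the rebuilt net has inhibition. By Theorem 7, extending Theorem 5 to rebuilt nets with even one inhibitory synapse, with any superpolynomial bound, would show that P is not contained in nonuniform NC¹.

**LITERATURE**

Alweiss, R., S. Lovett, K. Wu and J. Zhang. 2021. Improved bounds for the sunflower lemma. *Ann. Math.* 194.

Ameloot, T. J. and J. Van den Bussche. 2015. Positive neural networks in discrete time implement monotone-regular behaviors. arXiv:1502.06094.

Arden, D. N. 1961. Delayed-logic and finite-state machines. *Proc. 2nd Symp. Switching Circuit Theory and Logical Design.*

Beimel, A. and E. Weinreb. 2006. Monotone circuits for monotone weighted threshold functions. *Inform. Process. Lett.* 97.

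de Rezende, S. F., N. Fleming, D. A. Janett, J. Nordström and S. Pang. 2024. Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler–Leman. arXiv:2411.14267.

de Rezende, S. F., J. Nordström and M. Vinyals. 2016. How limited interaction hinders real communication. *Proc. 57th FOCS.*

Fischer, M. J. 1975. The complexity of negation-limited networks: a brief survey. *Lecture Notes in Computer Science* 33.

Frankston, K., J. Kahn, B. Narayanan and J. Park. 2021. Thresholds versus fractional expectation-thresholds. *Ann. Math.* 194.

Garg, A., M. Göös, P. Kamath and D. Sokolov. 2020. Monotone circuit lower bounds from resolution. *Theory of Computing* 16.

Göös, M., S. Lovett, R. Meka, T. Watson and D. Zuckerman. 2016. Rectangles are nonnegative juntas. *SIAM J. Comput.* 45.

Göös, M., G. Maystre, K. Risse and D. Sokolov. 2024. Supercritical tradeoffs for monotone circuits. arXiv:2411.14268.

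Håstad, J. and M. Goldmann. 1991. On the power of small-depth threshold circuits. *Comput. Complexity* 1.

Huffman, D. A. 1971. Combinational circuits with feedback. In *Recent Developments in Switching Theory.* Academic Press.

Lin, H.-D. and D. G. Messerschmitt. 1991. Finite state machine has unlimited concurrency. *IEEE Trans. Circuits Syst.* 38.

Lovett, S., R. Meka, I. Mertz, T. Pitassi and J. Zhang. 2022. Lifting with sunflowers. *Proc. 13th ITCS.*

McCulloch, W. S. and W. Pitts. 1943. A logical calculus of the ideas immanent in nervous activity. *Bull. Math. Biophys.* 5, 115–133.

Muroga, S. 1971. *Threshold Logic and Its Applications.* Wiley.

Park, J. and H. T. Pham. 2024. A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.* 37.

Raz, R. and P. McKenzie. 1999. Separation of the monotone NC hierarchy. *Combinatorica* 19.

Yao, A. C. 1989. Circuits and local computation. *Proc. 21st STOC.*
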